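# Limits of Shortest-Path Separation for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos separate a family containing their *generalised 2-circulant* inequalities by computing shortest paths in a small auxiliary graph. Those inequalities are *simple disjunctive cuts* (SDCs), which can all be separated in polynomial time by linear programming. We show that the cut polytope on $n$ nodes has $2^{\Omega(n^2)}$ pairwise adjacent facets defined by SDCs. As a result, a dynamic programme that combines affine functions of the given point by minima and positive linear combinations needs size $2^{\Omega(n^2)}$ to separate any valid family containing the SDCs. This covers shortest-path algorithms with affine arc lengths, and it is tight up to the constant in the exponent. We also prove that SDC separation is P-complete.

Keywords: max-cut problem, polyhedral combinatorics, disjunctive cuts, dynamic programming, lower bounds

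## 1. Introduction

Given an edge-weighted undirected graph, the *max-cut problem* asks for a node set such that the edges leaving it have the largest possible total weight. Cutting-plane algorithms for it rely on valid inequalities for the *cut polytope*, and on *separation* algorithms that find violated ones.

Many exact separation algorithms for this polytope share one design [2, 8, 15, 16, 19]. They build an auxiliary graph whose arc lengths are affine functions of the point to be separated, and look for a short path. In this way, Kaparis, Letchford & Mourtos [16] separate a family containing their *generalised 2-circulant* (G2C) inequalities in $O(n^5)$ time. In their hierarchy of inequalities [16, Figure 4], the class directly above this family is that of the *simple disjunctive cuts* (SDCs). The SDCs can be separated in polynomial time, but the known method solves many large linear programs [18]. It is natural to ask whether a better auxiliary graph could take this last step.

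We show that it would have to be enormous. Our results are as follows.

- The cut polytope on $n$ nodes has $2^{\Omega(n^2)}$ *pairwise adjacent* facets, all defined by SDCs from a single disjunction (Theorem 2).
- Consider dynamic programmes that start from affine functions of the given point and use only minima and positive linear combinations. The smallest one that separates a family of valid inequalities containing the SDCs has size $2^{\Theta(n^2)}$ (Theorem 3). Up to the constant in the exponent, it is no better than a list of the inequalities.
- Separation is P-hard for every family of valid inequalities containing the facet-defining SDCs (Theorem 4). Unless NC = P, this also excludes shortest-path algorithms with non-affine arc lengths, provided that the auxiliary graph can be built in NC.

Our inequalities are close relatives of those in [16]. They come from *two* 2-circulants that share one edge.

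Section 2 reviews earlier work. Section 3 derives the inequalities, Section 4 finds the adjacent facets, and Section 5 proves the results on separation.

We write $K_n=(V_n,E_n)$ for the complete graph and $[k]$ for $\{1,\dots,k\}$. An inequality $F(x)\ge 0$ is identified with the affine function $F$, its *slack*. A *quadratic* is a multilinear polynomial of degree at most two in binary variables. The coefficient of $u_vu_w$ in a quadratic $f$ is denoted by $f_{vw}$.

## 2. Literature Review

We recall only what is needed below. The standard reference is [5].

### 2.1. The cut polytope

The cut polytope $\mathrm{CUT}_n\subset\mathbb R^{E_n}$ is the convex hull of the incidence vectors of the cuts of $K_n$. It is full-dimensional, and the *triangle* inequalities
$$x_{ij}+x_{ik}+x_{jk}\le 2,\qquad x_{ij}-x_{ik}-x_{jk}\le 0$$
define facets of it [2]. The points that satisfy all triangle inequalities form the *metric polytope* $\mathrm{MET}_n$.

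Let $\mathrm{VAL}_n$ be the cone of inequalities that are valid for $\mathrm{CUT}_n$. Its extreme rays correspond to the facets of $\mathrm{CUT}_n$. Two facets are *adjacent* if they meet in a face of codimension two. Equivalently, their slacks generate a two-dimensional face of $\mathrm{VAL}_n$. This adjacency relation was studied in [4].

Fix a node $r$, and put $u_v=x_{rv}$ for $v\ne r$. Every cut satisfies $x_{vw}=u_v+u_w-2u_vu_w$. This substitution identifies the affine functions on $\mathbb R^{E_n}$ with the quadratics in $u$, and $\mathrm{VAL}_n$ with the non-negative ones [3].

### 2.2. Separation

An inequality is an SDC for the edge $e$ if it is valid for both $\mathrm{MET}_n\cap\{x_e=0\}$ and $\mathrm{MET}_n\cap\{x_e=1\}$. Letchford [18] showed that the switched odd bicycle wheel and 2-circulant inequalities are SDCs, and that the SDCs can be separated using the linear programs of [1]. The G2C inequalities are SDCs as well [16]. Stronger lift-and-project relaxations of $\mathrm{CUT}_n$ are studied in [17].

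Shortest-path separation algorithms are known for the co-circuit inequalities [2], the odd bicycle wheel inequalities [8], certain $\{0,\frac12\}$-cuts [19], and collapsed 2-circulant and G2C inequalities [15, 16].

### 2.3. Lower bounds for dynamic programming

Lower bounds for $(\min,+)$ computations go back to Jerrum & Snir [14]. Hrubeš & Yehudayoff [13] study them through Minkowski sums and convex hulls, and Hertrich & Stargalla [12] study circuits that can also multiply by scalars. Hertrich & Loho [11] derive lower bounds from extension complexity. That method gives no superpolynomial bound here, because the relaxation defined by the SDCs has a compact extended formulation. Counting facets does not suffice either, since the algorithm in [16] handles exponentially many.

The closest precedent for our use of adjacency is a theorem of Santos, reported by Valerdi [21]. It states that a polytope with $k\ge3$ pairwise adjacent vertices needs depth at least $\log_2k$ when built from sums and binary convex hulls. Lemma 5 below is a version of this idea for size. Our main task is to construct the adjacent facets.

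## 3. Inequalities from Two 2-Circulants

Subsection 3.1 describes a fixed graph on 14 nodes. In Subsection 3.2, its nodes are replaced by large classes, which yields a cone of SDCs. Subsection 3.3 shows that this cone is a face of $\mathrm{VAL}_n$.

We write $V_n=U\cup\{r,s\}$ and encode a cut by $u\in\{0,1\}^U$ and $t=x_{rs}$, as in Subsection 2.1. We use two kinds of triangle slack:
$$W(m;p,q)=u_m-u_mu_p-u_mu_q+u_pu_q=\tfrac12(x_{mp}+x_{mq}-x_{pq}),$$
$$R(p,q)=u_pu_q=\tfrac12(x_{rp}+x_{rq}-x_{pq}).$$
In the first, $m$ is the *centre* and $p,q$ are the *ends*. Note that $W(m;p,q)$ equals 1 if $u_p=u_q\ne u_m$, and 0 otherwise.

### 3.1. The pattern

The *pattern* is the graph with nodes $a_0,\dots,a_7$ and $b_0,\dots,b_7$, where $a_1=b_1$ and $a_7=b_7$. For $c\in\{a,b\}$, it has *outer* edges $c_ic_{i+1}$ and *inner* edges $c_ic_{i+2}$, with indices modulo 8. Thus it consists of two 2-circulants that share the inner edge $a_7a_1$.

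We split its edges into *blocks* in two ways, called *side* 0 and *side* 1. Side 0 consists of:

- the triples $\{a_{i-1},a_i,a_{i+1}\}$ with centre $a_i$, for even $i$;
- the triples $\{b_{i-1},b_i,b_{i+1}\}$ with centre $b_i$, for odd $i$;
- the pairs $a_0a_2,\ a_2a_4,\ a_4a_6,\ a_6a_0,\ b_1b_3,\ b_3b_5,\ b_5b_7$.

Side 1 is obtained by exchanging the letters $a$ and $b$. The slack of a triple is $W$, and that of a pair is $R$.

Every edge lies in exactly one block of each side. An outer edge joins the centre of a triple to an end on both sides. The shared inner edge joins the ends of a triple on both sides. Any other inner edge joins the ends of a triple on one side, and is a pair on the other.

Let $B$ and $S$ be disjoint sets of pattern nodes, and put $u=1$ on $S$ and $u=0$ outside $B\cup S$. We say that $S$ *isolates* $B$ on a given side if every block of that side, other than $B$, then has slack zero for all values of $u$ on $B$.

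**Lemma 1.** *Every block can be isolated on its own side. Every non-adjacent pair of pattern nodes can be isolated on at least one side.*

*Proof.* In the following table, $S$ isolates $B$ on side 0. To check an entry, recall that $W$ vanishes if the ends differ or the centre agrees with an end.

| Block $B$ | $S$ | Non-adjacent pair $B$ | $S$ |
|---|---|---|---|
| $a_7,a_0,a_1$ | $b_0$ | $b_0,b_3$ | $b_4$ |
| $a_1,a_2,a_3$ | $b_2$ | $b_1,b_4$ | $b_0$ |
| $a_3,a_4,a_5$ | $\emptyset$ | $b_2,b_5$ | $b_6$ |
| $b_0,b_1,b_2$ | $\emptyset$ | $b_1,b_6$ | $b_2$ |
| $b_2,b_3,b_4$ | $\emptyset$ | $b_0,b_4$ | $\emptyset$ |
| $a_0,a_2$ | $b_1,b_2$ | $b_2,b_6$ | $\emptyset$ |
| $a_2,a_4$ | $a_3$ | $a_1,a_5$ | $b_2$ |
| $b_1,b_3$ | $b_2$ | $a_0,b_0$ | $b_1,b_2$ |
| $b_3,b_5$ | $b_4$ | | |

The reflection $i\mapsto -i$ preserves each side, and exchanging $a$ and $b$ exchanges the sides. Up to these symmetries, the table covers all blocks, all non-adjacent pairs within one 2-circulant, and the pair $\{a_0,b_0\}$.

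There remain the pairs $\{a_i,b_j\}$ with $i,j\notin\{1,7\}$ and $(i,j)\neq(0,0)$. By symmetry, assume that $i\ne0$. Put $a_3$ in $S$ if $i\in\{2,4\}$, put $a_5$ in $S$ if $i=6$, and put $b_4$ in $S$ if $j\in\{3,5\}$. Both shared nodes have value 0, so the two 2-circulants can be checked separately. In each, all blocks of side 0 have slack zero. □

### 3.2. Derivation

Let $L$ be a positive integer with $n\ge16L+2$. Partition $U$ into 14 *classes*, one for each pattern node. The class of $b_0$ has $2L$ nodes, that of $a_0$ has $n-2-14L\geq 2L$ nodes, and the others have $L$ nodes each. The nodes in each class are labelled $1,2,\dots$. For each $c\in\{a,b\}$, fix three arbitrary maps
$$\alpha_c,\beta_c,\gamma_c:[L]\to[L].$$

Each block gives a set of triangle slacks, which we call its *clauses*. For a pair, these are all $R(p,q)$ with one node from each of its two classes. For the triple with centre $c_i$, they are the functions $W(v_i;v_{i-1},v_{i+1})$, with $v_j$ in the class of $c_j$, whose labels satisfy the following condition.

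| $i$ | Condition | $i$ | Condition |
|---|---|---|---|
| 0 | $v_0=v_7+v_1$ | 4 | $v_5=v_3$ |
| 1 | $v_0=v_1+v_2$ | 5 | $v_4=\gamma_c(v_6)$ |
| 2 | $v_3=\alpha_c(v_1)$ | 6 | $v_5=\gamma_c(v_7)$ |
| 3 | $v_4=\beta_c(v_2)$ | 7 | $v_0=v_6+v_7$ |

We call the triple *additive* if $i\in\{7,0,1\}$, and *functional* otherwise. In a functional triple, one end determines the other and the centre is arbitrary.

Give each clause a non-negative multiplier, and let $T_0$ and $T_1$ be the resulting sums over side 0 and side 1. The multipliers are *balanced* if $T_0$ and $T_1$ have the same terms of degree two. Let $\Lambda$ be the cone of all $\lambda\in\mathbb R_+^{[L]\times[L]}$ such that
$$\sum_{\beta_c(y)=y',\ \alpha_c(z)=z'}\lambda(y,z)\;=\sum_{\gamma_c(z)=y',\ \gamma_c(y)=z'}\lambda(y,z)\qquad(c\in\{a,b\};\ y',z'\in[L]).\tag{1}$$

**Lemma 2.** *Let $\lambda(y,z)$ denote the multiplier of the clause with labels $(v_7,v_0,v_1)=(y,y+z,z)$ in the triple with centre $a_0$. This defines a linear bijection between the balanced multipliers and $\Lambda$.*

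*Proof.* Balance on the shared inner edge says that the triple with centre $b_0$ also has multipliers $\lambda$. Balance on the other inner edges merely defines the multipliers of the clauses $R(p,q)$, as sums of multipliers of triples. Balance on an outer edge $c_ic_{i+1}$ says that every node pair $(v_i,v_{i+1})$ receives the same total multiplier from the triples with centres $c_i$ and $c_{i+1}$. This is flow conservation.

A pair $(v_0,v_1)$ lies in at most one clause of each of its two triples, and it lies in both or in neither. For $i=1,2,3$, a pair $(v_i,v_{i+1})$ lies in exactly one clause of the triple with centre $c_{i+1}$. So the amount $\lambda(y,z)$ is forced along the sequence
$$(v_7,v_0,v_1,v_2,v_3,v_4,v_5)=(y,\ y+z,\ z,\ y,\ \alpha_c(z),\ \beta_c(y),\ \alpha_c(z)).$$
In the other direction, it is similarly forced along
$$(v_1,v_0,v_7,v_6,v_5,v_4)=(z,\ y+z,\ y,\ z,\ \gamma_c(y),\ \gamma_c(z)).$$
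This expresses all multipliers as sums of entries of $\lambda$. The only remaining condition is conservation at the pairs $(v_4,v_5)$, which is (1). □

For $\lambda\in\Lambda$, take the corresponding balanced multipliers and define
$$F_\lambda=(1-t)\,T_0+t\,T_1 .$$
Since $T_1-T_0$ is a linear form in $u$, this is a quadratic in $(u,t)$.

**Proposition 1.** *For each $\lambda\in\Lambda$, the inequality $F_\lambda\ge0$ is an SDC for the edge $rs$. It is not a positive multiple of a triangle inequality.*

*Proof.* Let $x\in\mathrm{MET}_n$, so that $T_0(x),T_1(x)\ge0$. If $x_{rs}=0$, then $x_{rv}=x_{sv}$ for all $v\in U$. Hence the affine functions $tu_v=\frac12(x_{rs}+x_{rv}-x_{sv})$ vanish at $x$, and $F_\lambda(x)=T_0(x)$. If $x_{rs}=1$, then $x_{rv}+x_{sv}=1$. Hence the functions $(1-t)u_v=\frac12(x_{rv}+x_{sv}-x_{rs})$ vanish at $x$, and $F_\lambda(x)=T_1(x)$.

If $\lambda\ne0$, then $F_\lambda$ involves a variable from each of the 14 classes. A triangle slack involves at most three variables. □

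### 3.3. Face proof

We first treat a single block. We use two elementary facts.

- If a quadratic in two variables vanishes at all four points, the coefficient of their product is zero (compare [2, Lemma 2.5]).
- A quadratic in three variables that vanishes at the six zeros of $W$ is a multiple of $W$. Indeed, after subtracting a suitable multiple, it vanishes at seven points, and a function on $\{0,1\}^3$ with exactly one non-zero value has degree three.

**Lemma 3.** *Fix a block, and consider only the variables in its classes.*

*(a) For each of its clauses, there is a point at which that clause equals 1 and the others vanish.*

*(b) Let $f$ be a quadratic that vanishes at all common zeros of its clauses, with $f_{vw}=0$ whenever $v$ and $w$ lie in the same class. Then $f$ has the same terms of degree two as some linear combination of its clauses.*

*Proof.* For a pair, (b) is trivial, and (a) follows by setting just $u_p$ and $u_q$ to 1. For a triple, let $M$ be the class of the centre, and let $P$ and $Q$ be the classes of the ends.

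*Case 1: the triple is additive.* After negating the labels of one class if necessary, the condition for a clause reads $m=p+q$. Place the nodes $p\in P$, $m\in M$ and $q\in Q$ at the points $(2p,-1)$, $(m,0)$ and $(2q,1)$ of the plane. Three nodes from different classes then form a clause if and only if they are collinear.

Let $\Gamma$ be a line through two nodes from different classes. It contains at most one node from each class. Put $u=1$ to the left of $\Gamma$ and $u=0$ to the right, and leave the nodes on $\Gamma$ free. A clause not contained in $\Gamma$ has at most one node on $\Gamma$. Either its ends lie strictly on opposite sides of $\Gamma$, or its centre and one end lie strictly on the same side. So it vanishes.

Taking $\Gamma$ through a given clause now proves (a). For (b), if $\Gamma$ contains only two nodes $v,w$, then $f_{vw}=0$. If it contains a clause, then $f$ restricts to a multiple of that clause. Two nodes from different classes lie on exactly one line, so (b) follows.

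*Case 2: the triple is functional.* The clauses are $W(m;p,\varphi(p))$ for $m\in M$ and $p\in P$, where $\varphi$ maps $P$ to $Q$. For (a), given $m$ and $p$, put $u=1$ on $\{m\}\cup(P\setminus\{p\})$ and $u=0$ elsewhere.

For (b), note that each pair $(p,m)$ lies in exactly one clause. Subtracting a combination of clauses, we may assume that all $f_{pm}$ are zero. We show that all other coefficients of degree two then vanish.

(i) Let $q\in Q$ and $m\in M$. Put $u_q=\xi$, $u_m=\eta$, and $u=0$ on the rest of $Q\cup M$. Put $u_p=1-u_{\varphi(p)}$ for all $p\in P$. Every clause vanishes, because its ends differ. The coefficient of $\xi\eta$ is $f_{qm}-\sum_{\varphi(p)=q}f_{pm}=f_{qm}$, so $f_{qm}=0$.

(ii) Let $p\in P$ and $q\in Q$ with $q\ne\varphi(p)$. Put $u=0$ except at $p$ and $q$. Every clause has its centre and an end equal to 0, so $f_{pq}=0$.

(iii) Let $p\in P$ and $q=\varphi(p)$. Put $u_p=\zeta$, $u_q=\xi$, $u=\eta$ on all of $M$, and $u=0$ on the rest of $Q$. Put $u_{p'}=1-u_{\varphi(p')}$ for $p'\ne p$. All clauses vanish unless $\zeta=\xi\ne\eta$, so $f$ becomes a multiple of $\eta-\eta\zeta-\eta\xi+\zeta\xi$. The coefficient of $\eta\zeta$ is $\sum_mf_{pm}=0$, so the multiple is zero. The coefficient of $\zeta\xi$ is $f_{pq}$, since all $f_{pp'}$ vanish. Hence $f_{pq}=0$. □

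Call a point $(u,t)$ a *root* if all clauses of side $t$ vanish at $u$.

**Theorem 1.** *The map $\lambda\mapsto F_\lambda$ is a linear bijection from $\Lambda$ onto the face of $\mathrm{VAL}_n$ formed by the valid inequalities that are tight at all roots.*

*Proof.* Each $F_\lambda$ is valid and vanishes at the roots. The map is injective, because the entries of $\lambda$ are the coefficients of $F_\lambda$ between the classes of $a_7$ and $a_1$.

Now let $f\in\mathrm{VAL}_n$ vanish at all roots. Suppose that $S$ isolates $B$ on side $t$. To *restrict to $B$* means to fix this value of $t$, and to put $u=1$ on the classes of $S$ and $u=0$ on the classes outside $B\cup S$. All clauses of side $t$ then vanish, except those of $B$ if $B$ is a block. The coefficients $f_{vw}$ among the remaining variables do not change.

Restricting to a non-adjacent pair, we find that $f_{vw}=0$ for all $v,w$ in the union of its two classes. Every pattern node belongs to a non-adjacent pair. So, for $v,w\in U$, the coefficient $f_{vw}$ can be non-zero only if the classes of $v$ and $w$ are joined by an edge of the pattern.

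Fix $t\in\{0,1\}$. Restrict to each block of side $t$ in turn, and apply Lemma 3(b). These blocks partition the edges of the pattern. We therefore obtain a linear combination $T_t$ of the clauses of side $t$ such that $f(\cdot,t)-T_t$ is affine in $u$. This affine function vanishes whenever $(u,t)$ is a root.

For any $v\in U$, restrict to a triple of side $t$ that involves the class of $v$. If that class is the centre, put $u=0$ on one end class and $u=1$ on the other. Otherwise, put $u=0$ on the other two classes. In both cases the class of $v$ is free, so there are two roots that differ only in $u_v$. Hence the affine function is constant, and thus zero. That is, $f(\cdot,t)=T_t$.

By restriction and Lemma 3(a), each clause of side $t$ has a *private point*, at which it equals 1 and all other clauses of side $t$ vanish. Its multiplier is the value of $f$ there, and is thus non-negative. Finally, $f(\cdot,0)$ and $f(\cdot,1)$ have the same terms of degree two, because $f$ is a quadratic. So the multipliers are balanced, and $f=F_\lambda$ for some $\lambda\in\Lambda$ by Lemma 2. □

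We remark that this proof, including that of Lemma 3(b), uses the equation $f=0$ at only $O(n^2)$ roots: at most six for each pair of nodes and two for each node, on each side. (Free variables that play no part can be set to 0.) We call them the *test roots*. They are given explicitly above, and can be listed in logarithmic space from the six maps.

## 4. Many Pairwise Adjacent Facets

By Theorem 1, it remains to choose maps for which $\Lambda$ has many pairwise adjacent extreme rays. We borrow the principle, familiar from cut and Boolean quadric polytopes [2, 20], that two 0-1 solutions are adjacent when the set on which they differ is connected.

### 4.1. Matrices with connected differences

We use two known results.

- Gallager [7]: there is a constant $\delta>0$ such that, for all large $N$ divisible by 6, some binary $N/2\times N$ matrix has three ones in each column, six ones in each row, and no non-zero null vector over $\mathrm{GF}(2)$ with fewer than $\delta N$ ones.
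- Friedman [6], in a weak form: for each $\eta>0$ there is an integer $d'$ such that, for all large $N$, some symmetric $N\times N$ matrix $A$ is an average of $d'$ permutation matrices, and all its eigenvalues on the space orthogonal to the all-ones vector are less than $\eta$ in absolute value.

Given permutations $\pi_1,\dots,\pi_d$ of $[N]$, let $H$ be the undirected graph on $[N]\times[N]$ in which $(i,j)$ is joined to $(\pi_g(i),\pi_h(j))$ for all $g,h\in[d]$.

**Lemma 4.** *There is an odd constant $d$ such that the following holds for all large $N$ divisible by 6. There are permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_d$ of $[N]$, and a set $\mathcal C$ of at least $2^{N^2/8}$ symmetric binary $N\times N$ matrices, such that $H$ is connected, and the positions at which any two members of $\mathcal C$ differ induce a connected subgraph of $H$.*

*Proof.* Take Gallager's matrix. Call the supports of its rows *checks* and its null vectors *codewords*. Join two elements of $[N]$ if they lie in a common check. This graph has maximum degree at most 15, so its edges split greedily into 29 matchings, which we regard as involutions. Take $A$ as above, with $\eta=\delta^2$. Our list consists of the identity, the involutions and the permutations that make up $A$. We repeat the identity if necessary to make $d$ odd.

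All eigenvalues of $A\otimes A$ orthogonal to the all-ones vector are less than $\delta^2$ in absolute value. Its positive entries correspond to edges of $H$, so $H$ is connected. Moreover, if $X$ and $Y$ are sets of at least $\delta^2N^2$ positions, then
$$\mathbf 1_X^T(A\otimes A)\mathbf 1_Y>\frac{|X||Y|}{N^2}-\delta^2\sqrt{|X||Y|}\ \ge 0,\tag{2}$$
so an edge of $H$ joins $X$ and $Y$.

Let the rows of $G$ form a basis of the codewords. There are $\kappa\ge N/2$ of them. Let $\mathcal C$ consist of the matrices $G^TZG$, where $Z$ is a symmetric $\kappa\times\kappa$ matrix over $\mathrm{GF}(2)$. This is a linear space of dimension $\kappa(\kappa+1)/2\ge N^2/8$. All rows and columns of its members are codewords.

By linearity, it suffices to show that each non-zero $w\in\mathcal C$ has a connected support. Let $X$ be a component of the support. Within one row, the six positions of a check are pairwise adjacent in $H$. Hence those in the support of $w$ lie either all in $X$ or all outside $X$. So every row of the incidence matrix of $X$ is a codeword, and likewise every column. Some row therefore contains at least $\delta N$ elements of $X$, and so does the column of each of these elements. Thus $|X|\ge\delta^2N^2$. By (2), there cannot be two components. □

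### 4.2. The facets

**Theorem 2.** *There is a constant $c_0>0$ such that, for all large $n$, the polytope $\mathrm{CUT}_n$ has at least $2^{c_0n^2}$ pairwise adjacent facets. All of them are defined by SDCs for the same edge, and none by a triangle inequality.*

*Proof.* Take $d$ from Lemma 4, and let $\Sigma$ be the set of binary $d\times d$ matrices. Let $N$ be the largest multiple of 6 such that $L=Nd^2|\Sigma|$ satisfies $16L+2\le n$. Then $N=\Omega(n)$. Take the permutations and the set $\mathcal C$ from Lemma 4.

Identify $[L]$ with $[N]\times[d]^2\times\Sigma$. Let $k\mapsto k^+$ permute $[d]^2$ in a single cycle, and regard a bit as a constant matrix in $\Sigma$. Let $\gamma_a$ be the identity, and put
$$\alpha_a(i,k,\sigma)=\beta_a(i,k,\sigma)=(i,k^+,\sigma^T).$$
For $k=(g,h)$, put
$$\beta_b(i,k,\sigma)=(\pi_g(i),k,\sigma_{gh}),\qquad \alpha_b(i,k,\sigma)=(\pi_h(i),k,\sigma_{gh}),\qquad \gamma_b(i,k,\sigma)=(i,k,\sigma_{11}).$$

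Let $\Lambda'$ be the face of $\Lambda$ on which $\lambda(y,z)=0$ unless $y$ and $z$ agree in their last two components. Write $\lambda(i,j,k,\sigma)$ for $\lambda((i,k,\sigma),(j,k,\sigma))$. On $\Lambda'$, the equations (1) for $c=a$ read
$$\lambda(i,j,k,\sigma)=\lambda(j,i,k^+,\sigma^T).$$
Apply this $d^2$ times. Since $d^2$ is odd, we obtain $\lambda(i,j,k,\sigma)=\lambda(j,i,k,\sigma^T)$. So these equations say precisely that $\lambda(i,j,k,\sigma)$ is a number $\mu_{ij}(\sigma)$ that does not depend on $k$, and that
$$\mu_{ij}(\sigma)=\mu_{ji}(\sigma^T).\tag{3}$$
Given (3), the equations (1) for $c=b$ become
$$\sum_{\sigma:\ \sigma_{gh}=\varepsilon}\mu_{ij}(\sigma)=\sum_{\sigma:\ \sigma_{11}=\varepsilon}\mu_{\pi_g(i),\pi_h(j)}(\sigma)\qquad(i,j\in[N];\ g,h\in[d];\ \varepsilon\in\{0,1\}).\tag{4}$$
We can thus identify $\Lambda'$ with the cone of non-negative solutions $\mu$ of (3) and (4).

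For $w\in\mathcal C$, the *window* of $w$ at $(i,j)$ is the matrix in $\Sigma$ whose $(g,h)$ entry is $w(\pi_g(i),\pi_h(j))$. Its $(1,1)$ entry is $w(i,j)$. Let $\mu^w_{ij}(\sigma)$ be 1 if $\sigma$ is this window, and 0 otherwise. Then $\mu^w$ satisfies (4), and it satisfies (3) because $w$ is symmetric.

Let $w,w'\in\mathcal C$ be distinct, and let $X$ be the set of positions at which they differ. The vectors $\mu\in\Lambda'$ that vanish outside the supports of $\mu^w$ and $\mu^{w'}$ form a face of $\Lambda'$. Take any $\mu$ in this face. Summing (4) over $\varepsilon$, and using the connectedness of $H$, we see that $\sum_\sigma\mu_{ij}(\sigma)$ is a constant $\tau$.

At each position $(i,j)$ where the windows of $w$ and $w'$ differ, let $\rho(i,j)$ be the weight that $\mu_{ij}$ gives to the window of $w$. Suppose that $(i',j')=(\pi_g(i),\pi_h(j))$ lies in $X$. Then the two windows at $(i,j)$ differ in entry $(g,h)$, and those at $(i',j')$ differ in entry $(1,1)$. Equation (4), with $\varepsilon=w(i',j')$, gives $\rho(i,j)=\rho(i',j')$.

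Since $X$ is connected, $\rho$ is constant on $X$. Every position at which the windows differ has such a neighbour $(i',j')$ in $X$. So $\rho$ is constant wherever it is defined, and
$$\mu=\rho\,\mu^w+(\tau-\rho)\,\mu^{w'},\qquad 0\le\rho\le\tau .$$

The vectors $\mu^w$ and $\mu^{w'}$ are distinct non-zero 0-1 vectors, and we have shown that they generate a two-dimensional face of $\Lambda'$. By Theorem 1, the corresponding inequalities generate a two-dimensional face of $\mathrm{VAL}_n$. They therefore define adjacent facets. This gives $|\mathcal C|\ge2^{N^2/8}$ pairwise adjacent facets, and Proposition 1 completes the proof. □

The constant $c_0$ obtained in this way is extremely small, and we have made no attempt to improve it.

## 5. Lower Bounds for Separation

Subsection 5.1 defines the class of algorithms, and Subsection 5.2 determines the size that they need. Subsection 5.3 deals with arbitrary algorithms.

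### 5.1. The model

**Definition 1.** *A "scheme" consists of a finite set of states, one of which is the "goal", and a finite set of "rules"*
$$v\ \leftarrow\ \ell+\theta_1v_1+\dots+\theta_kv_k\qquad(k\ge0).\tag{5}$$
*Here $v,v_1,\dots,v_k$ are states, $\ell$ is any affine function on $\mathbb R^{E_n}$, and the $\theta_h$ are positive reals. The "size" of the scheme is its number of rules.*

A *derivation* of $v$ is a finite tree, consisting of a rule (5) and a derivation of each of $v_1,\dots,v_k$. Its *value* is the affine function $\ell+\sum_h\theta_hf_h$, where $f_h$ is the value of the derivation of $v_h$. The values of the derivations of the goal are the *outputs*. Given a point $x^*$, the associated dynamic programme minimises $f(x^*)$ over all outputs $f$, and reports a violated inequality if the minimum is negative.

**Definition 2.** *A scheme "separates" a family $\mathcal F$ of inequalities if all its outputs are valid for $\mathrm{CUT}_n$, and there is a finite set of outputs such that every point of $\mathrm{MET}_n$ that violates a member of $\mathcal F$ violates one of them.*

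This definition is generous. The scheme may return valid inequalities outside $\mathcal F$, it may assume that all triangle inequalities hold, and it may be designed separately for each $n$. Finiteness is automatic for acyclic schemes, such as $(\min,+)$ circuits. For shortest-path algorithms, one takes the outputs given by simple paths.

To express a shortest-path algorithm as a scheme, create a state $(o,v)$ for each origin $o$ and each node $v$ of the auxiliary graph. Add the rule $(o,o)\leftarrow0$, and the rule $(o,w)\leftarrow\ell+(o,v)$ for each arc $(v,w)$ of length $\ell$. Each test of whether the distance from $o$ to $v$ is below a threshold $b$ becomes the rule $\text{goal}\leftarrow-b+(o,v)$. The algorithm in [16] has $O(n^2)$ origins and $O(n^3)$ arcs, so it gives a scheme of size $O(n^5)$. Its speed-up for sparse points only omits part of this computation.

### 5.2. A tight bound

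**Lemma 5.** *Suppose that all outputs of a scheme are valid for $\mathrm{CUT}_n$, and that $J\ge2$ of them define distinct, pairwise adjacent facets. Then the scheme has at least $J$ rules.*

*Proof.* Let $F_1,\dots,F_J$ be these outputs, and fix a derivation $D_i$ of each $F_i$. Any three of the $F_i$ are linearly independent. Indeed, the span of two of them meets $\mathrm{VAL}_n$ in a two-dimensional face, which has only two extreme rays.

Suppose that a state $v$ occurs in $D_i$ with value $f$, and in $D_j$ with value $f'$, where $i=j$ is allowed. Substituting each of these subtrees for the other gives outputs
$$F_i+\theta(f'-f)\qquad\text{and}\qquad F_j+\theta'(f-f'),$$
with $\theta,\theta'>0$. Both are valid, and a positive combination of them equals $\theta'F_i+\theta F_j$. So both lie in the face of $\mathrm{VAL}_n$ generated by $F_i$ and $F_j$. Hence
$$f-f'\in\operatorname{span}\{F_i,F_j\}.\tag{6}$$

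For $i=j$, this shows that the line $\Gamma_i(v)=f+\mathbb RF_i$ does not depend on the occurrence of $v$ in $D_i$. For $i\ne j$, it shows that $\Gamma_i(v)$ and $\Gamma_j(v)$ meet, necessarily in a single point. Three pairwise intersecting lines with independent directions are concurrent. So, if $v$ occurs in at least two of the derivations, all of its lines pass through one point $\omega(v)$.

We claim that each $D_i$ uses a rule that no other $D_j$ uses. Suppose that this fails for $D_i$. We show, by induction from the leaves, that every occurrence of a state $v$ in $D_i$ has value $\omega(v)$.

Let (5) be the rule applied at this occurrence. By induction, its value is $f=\ell+\sum_h\theta_h\,\omega(v_h)$. The same rule is used in some $D_j$ with $j\ne i$, where it yields a value $f'=\ell+\sum_h\theta_hf'_h$. Both $f'_h$ and $\omega(v_h)$ lie on $\Gamma_j(v_h)$, so $f-f'$ is a multiple of $F_j$. Thus $f$ lies on both $\Gamma_i(v)$ and $\Gamma_j(v)$, and $f=\omega(v)$.

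At the goal, the lines are $\mathbb RF_1,\dots,\mathbb RF_J$, and they meet at 0. We conclude that $F_i=0$, which is false. This proves the claim, and with it the lemma. □

**Theorem 3.** *For all large $n$, any scheme that separates a family containing the facet-defining SDCs has size at least $2^{c_0n^2}$. It is enough that the family contains those for one fixed edge. Conversely, there is a scheme of size $2^{O(n^2)}$ that separates all SDCs.*

*Proof.* Let $F$ be one of the inequalities in Theorem 2, and let $\bar x$ lie in the relative interior of its facet. The only valid inequalities that are tight at $\bar x$ are the non-negative multiples of $F$. In particular, $\bar x$ is in the interior of $\mathrm{MET}_n$. So there are points of $\mathrm{MET}_n$, arbitrarily close to $\bar x$, that violate $F$.

By finiteness, some single output $f$ is negative at points arbitrarily close to $\bar x$. As $f$ is valid, we have $f(\bar x)=0$, and $f$ is a positive multiple of $F$. Thus every facet in Theorem 2 is defined by an output, and Lemma 5 gives the lower bound.

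For the upper bound, we use a theorem of Graham, Yao & Yao [10]: the cone of semimetrics on $k$ points has at most $C^{k^2}$ faces, for an absolute constant $C$. Give each node $i$ a twin $i'$, and extend $x$ by putting $x_{i'j'}=x_{ij}$, $x_{ij'}=1-x_{ij}$ and $x_{ii'}=1$. The extension is a semimetric if and only if $x\in\mathrm{MET}_n$. So $\mathrm{MET}_n$ is an affine section of the semimetric cone on $2n$ points, and it has $2^{O(n^2)}$ faces.

The SDCs for an edge $e$ are the valid inequalities for the convex hull $P_e$ of $\mathrm{MET}_n\cap\{x_e=0\}$ and $\mathrm{MET}_n\cap\{x_e=1\}$. The polytope $P_e$ is full-dimensional. Each of its facets is the convex hull of two faces of $\mathrm{MET}_n$, one of which may be empty. So $P_e$ has $2^{O(n^2)}$ facets. It now suffices to take one rule $\text{goal}\leftarrow F$ for each facet $F$ of each $P_e$. □

In particular, an auxiliary graph with affine arc lengths needs $2^{\Omega(n^2)}$ nodes and arcs in total before its shortest paths can separate the SDCs. The lower bound also holds for the Lovász–Schrijver relaxations of $\mathrm{MET}_n$ [17], and for $\mathrm{CUT}_n$ itself, since all SDCs are valid for them.

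### 5.3. P-completeness

One might try to escape Theorem 3 by letting the auxiliary graph depend on $x^*$ in a more complicated way. The next result limits this possibility.

**Theorem 4.** *Given a monotone Boolean circuit with fixed inputs, one can compute, in logarithmic space, an integer $n$ and a rational point $x^*\in\mathrm{MET}_n$ with the following properties. If the circuit is false, then $x^*\in\mathrm{CUT}_n$. If it is true, then $x^*$ violates a facet-defining SDC.*

*Proof.* We may assume that the circuit consists of input gates, and of AND and OR gates with two inputs each. Form a digraph on the gates. It has an arc from each AND or OR gate to each of its two inputs, and a *return* arc from each true input gate to the output gate. Choose $L$ to be the larger of the numbers of gates and arcs, number both from $[L]$, and put $n=16L+2$.

Let $\alpha_a=\beta_a$ send each arc to its head, and let $\gamma_a$ send it to its tail. Let $\alpha_b=\beta_b$ exchange the two arcs leaving each AND gate and fix all other arcs. Let $\gamma_b$ be the identity. The values at unused labels are arbitrary.

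Let $\Lambda''$ be the face of $\Lambda$ on which $\lambda(y,z)=0$ unless $y=z$ and $y$ is an arc. By (1), it is the cone of circulations that have equal flow on the two arcs leaving each AND gate.

We claim that $\Lambda''\ne\{0\}$ if and only if the circuit is true. If it is true, send one unit of flow from the output gate. Split the flow equally at AND gates, and direct it to a true input at OR gates. It visits only true gates, and comes back along return arcs. Conversely, in any member of $\Lambda''$, every gate that carries flow is true, by induction from the input gates. A non-zero circulation must use a return arc, and so passes through the output gate. This proves the claim.

Let $\mathcal L$ be a list of cuts consisting of the test roots and, for each entry $\lambda(y,z)$ that is set to zero in the definition of $\Lambda''$, the private point of the corresponding clause. Let $\bar x$ be the average of their incidence vectors. By the proof of Theorem 1, the valid inequalities that are tight at $\bar x$ are exactly the $F_\lambda$ with $\lambda\in\Lambda''$.

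Let $m=|E_n|$, and let $x^\circ=(\frac12,\dots,\frac12)$, which is an interior point of $\mathrm{CUT}_n$. Put
$$x^*=\bar x+\varepsilon(\bar x-x^\circ),\qquad \varepsilon=2^{-m^2}/|\mathcal L| .$$
This point can be computed in logarithmic space.

By Cramer's rule, each facet of $\mathrm{CUT}_n$ has a slack $F$ with integer coefficients of absolute value at most $m!$. If $F(\bar x)>0$, then
$$F(x^*)\ge 1/|\mathcal L|-\varepsilon\,m\cdot m!\ \ge0 .$$
If $F(\bar x)=0$, then $F(x^*)=-\varepsilon F(x^\circ)<0$. So the facets violated by $x^*$ correspond exactly to the extreme rays of $\Lambda''$. By Proposition 1, these are defined by SDCs and not by triangle inequalities. The claim now gives the result. □

The monotone circuit value problem is P-complete [9]. So, for every family of valid inequalities that contains the facet-defining SDCs, it is P-hard to decide whether a point of $\mathrm{MET}_n$ violates a member. For the SDCs themselves the problem lies in P [18], and is therefore P-complete. Shortest paths with non-negative lengths can be computed in NC, by repeated $(\min,+)$ squaring. Unless NC = P, SDC separation thus has no NC reduction to shortest paths.

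Our results do not exclude sequential combinatorial algorithms that subtract intermediate values, as maximum-flow algorithms do. It would be interesting to know whether such an algorithm can separate the SDCs without general linear programming. It would also be useful to identify larger families of SDCs, beyond those in [16], that still admit schemes of polynomial size.
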